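# Exact Maximum Likelihood Estimation in Linear Models With a Structured Gaussian Model Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum likelihood (ML) estimation of a deterministic vector observed through an $N\times K$ Gaussian matrix, in independent Gaussian noise with positive definite covariance. The covariance of the matrix is given as a sum of $r$ Kronecker products plus a part generated by $p$ random factors. For rational data of bit length $L$, we show that an exact global ML estimate can be computed deterministically in time $(N+K)^{O(r+p^2+1)}L^{O(1)}$. This is polynomial for fixed $r$ and $p$, although the likelihood can have nonglobal maxima. Under the exponential time hypothesis, the order of the exponent is optimal in both $r$ and $p$. Without a bound on these parameters the problem is NP-hard, even for independent entries whose variances take two arbitrarily close values.**

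***Index Terms*—Computational complexity, Kronecker covariance, linear models, maximum likelihood (ML) estimation, random model matrix.**

## I. Introduction

In many applications of the linear model $y=Gx+w$, only the distribution of the matrix $G$ is known. When $G$ and the noise $w$ are Gaussian, the unknown vector $x$ affects both the mean and the covariance of $y$. Maximum likelihood (ML) estimation is then a nonconvex problem.

Wiesel, Eldar, and Beck [1] solved this problem for white noise and independent entries of equal variance. Their Theorem 1 reduces it to a unimodal search over $\|x\|^2$. The reduction was extended in [2] to independent rows with a common covariance, and further algorithms and bounds appear in [3]. More recently, Guo *et al.* [4] gave a convex reformulation and a faster algorithm for the model of [1]. These methods use the fact that the covariance of $y$ depends on $x$ only through a scalar factor.

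Two cases were left open in [1]: a general covariance for $G$, and several vectors observed through the same $G$. Beck and Eldar [5] studied the first of these for linearly structured errors. They reduced errors with a Kronecker product covariance to a problem in one variable, and they decoupled circulant errors by the Fourier transform. The problem in one variable need not be unimodal. To our knowledge, no polynomial-time exact algorithm was known even for one arbitrary Kronecker product, and the complexity of the general problem had not been determined.

In this paper, we determine this complexity in terms of two parameters of the covariance of $G$: the number $r$ of Kronecker products and the number $p$ of additional random factors. For rational data, we compute an exact ML estimate in a time whose exponent is $O(r+p^2+1)$. For fixed $r$ and $p$, this extends the global solvability proved in [1] to correlated rows and columns, colored noise, and structured errors. It also covers any fixed number of observation vectors. We then show that the exponent must be of order $r+p^2$ under the exponential time hypothesis (ETH), and that the unrestricted problem is NP-hard.

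The algorithm adapts the method of Grigoriev and Pasechnik [7] for systems of few quadratic equations, which builds on work of Barvinok [6]. It also uses matrices modeled on the rank-metric codes of Roth [9] and a transcendence estimate of Nesterenko and Waldschmidt [10].

Section II states the model and the two theorems. Section III relates them to earlier problems, and Section IV gives an example in which unimodality fails. Section V concludes. The proofs of the theorems are in the Appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $e_i$ for the $i$th unit vector. Subscripts $\mathcal I$ and $\mathcal J$ select subvectors and submatrices. The nullity of a matrix is the dimension of its kernel, and $X\succ0$ means that $X$ is positive definite. Running times count bit operations.

## II. ML Estimation

### A. Exact Solution

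We observe

$$y=Gx+w,\qquad G=H+E+\sum_{a=1}^p\xi_aA_a. \tag{1}$$

The $N\times K$ matrices $H,A_1,\dots,A_p$ are known, with $p\le NK$. The factors $\xi_a$ are standard normal, the noise $w$ is zero-mean Gaussian with covariance $R_0\succ0$, and $E$ is a zero-mean Gaussian matrix. The variables $\xi_1,\dots,\xi_p,w,E$ are mutually independent. We are also given symmetric matrices $C_j$ and $R_j$ such that

$$\operatorname{Cov}(Ex)=\sum_{j=1}^r(x^TC_jx)R_j\quad\text{for all }x. \tag{2}$$

The individual matrices in (2) need not be semidefinite, and they need not commute.

If $\operatorname{Cov}(\operatorname{vec}E)$ is a sum of $r$ Kronecker products, then (2) holds with the symmetric parts of their factors. Every Gaussian matrix therefore has such a description. For a given $E$, the smallest possible $r$ is the dimension of the span of the matrices $\operatorname{Cov}(Ex)$, which can be found by linear algebra.

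The covariance of $y$ is

$$\Gamma(x)=R_0+\sum_{j=1}^r(x^TC_jx)R_j+\sum_{a=1}^pA_axx^TA_a^T,$$

so the ML estimates are the global minimizers of

$$F(x)=(y-Hx)^T\Gamma(x)^{-1}(y-Hx)+\log\det\Gamma(x). \tag{3}$$

By an *algebraic point* we mean a real vector given as $(g_1(\zeta),\dots,g_K(\zeta))/g_0(\zeta)$, where the $g_i$ are integer polynomials and $\zeta$ is a specified root of another integer polynomial. Such a point can be approximated to any number of digits in time polynomial in that number and in the length of its description [11].

**Theorem 1:** Let $y$, $H$, $A_a$, $C_j$, and $R_j$ be rational, with total bit length $L$ when written entry by entry. Put

$$n=N+K,\qquad m=r+(p+1)^2.$$

Then $F$ attains its minimum, and a deterministic algorithm returns an algebraic point that is a global minimizer of $F$ in time

$$n^{O(m)}L^{O(1)}.$$

The implied constants are absolute.

*Proof:* See Appendix A. □

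The theorem holds for every $y$ and every rank of $H$, and the minimizer need not be unique or isolated.

The proof starts from the observation that $\nabla F(x)=0$ becomes a linear system in $x$ once $O(m)$ auxiliary scalars are fixed. In the model of [1], this system is $(H^TH+\alpha I)x=H^Ty$. In general its kernel can be large, so the auxiliary scalars do not determine $x$. We control the kernel by perturbing the problem with the following matrices. The idea of placing a polynomial on each diagonal comes from [9].

**Lemma 1:** For all $d,q\ge1$, one can construct in polynomial time $q$ symmetric integer $d\times d$ matrices with the following property. Every complex linear combination of them whose coefficients are not all zero has nullity at most $2\sqrt q$.

*Proof:* Let $c=\lceil\sqrt q\rceil$. For $0\le k,l<c$, take the matrix whose entries $(i,i+k)$ and $(i+k,i)$ equal $i^l$ for $1\le i\le d-k$, and whose other entries vanish. Keep any $q$ of these $c^2$ matrices.

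Given a combination, let $k$ be the largest offset that has a nonzero coefficient. If $k\ge d$, the nullity is at most $d\le c-1$. Otherwise, the submatrix with rows $1,\dots,d-k$ and columns $k+1,\dots,d$ is triangular. Its diagonal consists of the values at $1,\dots,d-k$ of a nonzero polynomial of degree less than $c$. At most $c-1$ of these values vanish, so the nullity is at most $k+c-1\le2(c-1)<2\sqrt q$. □

The perturbation is then removed by a symbolic limit, using the next result.

**Lemma 2 ([7, Theorem 1.10]):** Let $f,g,g_1,\dots,g_K\in\mathbb Z[\epsilon,\omega_1,\dots,\omega_q]$ have degree at most $\Delta$ and coefficients of bit length at most $\tau$. Assume that $g\ne0$ at the real zeros of $f$. Let $Z\subseteq\mathbb R^K$ be the set of limits of $(g_1,\dots,g_K)/g$ along sequences of real zeros of $f$ with $\epsilon\downarrow0$. Then a list of algebraic points that meets every connected component of $Z$ can be computed in time $(K+\Delta)^{O(q)}\tau^{O(1)}$.

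In [7], $\epsilon$ is an infinitesimal and the limit is defined through Puiseux series. The curve selection lemma shows that this gives the same set $Z$; see [11]. Additional points in the list will do no harm.

The result is a finite list that contains an ML estimate. To identify it, we must compare values of (3) exactly, and these values contain a logarithm. The following estimate bounds the precision required.

**Lemma 3 ([10, Theorem 1]):** Let $\beta$ and $\theta>0$ be real algebraic numbers with $\theta\neq1$. Suppose that $[\mathbb Q(\beta,\theta):\mathbb Q]\le\Delta$ and that both absolute logarithmic heights are at most $h$, where $h\ge1$. Then, for an absolute constant $c_0$,

$$|\beta-\log\theta|\ge\exp(-c_0\Delta^5h^2).$$

This is a weakened form of the cited bound. It follows by applying that bound at $\log\theta$, with its free parameter $E$ equal to $e$, and using $|\log\theta|\le\Delta h$.

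### B. Optimality of the Exponent

Call $x$ a *near-ML point* if $F(x)\le\min F+1$. Equivalently, its likelihood is within a factor $\sqrt e$ of the maximum. Our lower bounds apply even to the task of returning such a point, in rational or algebraic form. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$.

**Theorem 2:** Fix a rational $\gamma>1$. Consider the following two classes of rational instances, both with $R_0=I$.

- **(a)** $p=0$, the entries of $G$ are independent with variances in $\{1,\gamma^2\}$, and the matrix of variances has at most $r$ distinct rows.
- **(b)** $E=0$, and there are at most $p$ factors.

In each class, finding a near-ML point is NP-hard when the parameter $r$ or $p$ is unrestricted.

If ETH holds, there is a constant $c>0$, depending only on $\gamma$, with the following property. For every sufficiently large fixed $r$, no algorithm finds a near-ML point for class (a) in time $O(L^{cr})$. For every sufficiently large fixed $p$, no algorithm does so for class (b) in time $O(L^{cp^2})$.

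*Proof:* See Appendix B. □

Class (a) satisfies (2) with $r$ terms. The diagonal matrix $C_j$ holds the $j$th row of variances, and the diagonal matrix $R_j$ marks the observations that use this row. Under ETH, the exponent in Theorem 1 therefore has the correct order in both parameters.

## III. Comparison to Similar Problems

### A. Comparison to the Equal Variance Model

The model of [1], [4] has $p=0$ and $r=1$, with $C_1$, $R_0$, and $R_1$ proportional to the identity. For the same values of $r$ and $p$, Theorem 1 allows arbitrary row, column, and positive definite noise covariances. It also gives polynomial time for independent entries whose matrix of variances has fixed rank.

On the other hand, $\gamma$ in Theorem 2 can be as close to one as we wish. Unless P = NP, tractability thus fails when the variances in [1] are allowed to vary freely over any interval of positive length. At $\gamma=1$, the specialized methods of [1], [4] are much faster than our algorithm.

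### B. Comparison to Structured Total ML

The structured total ML problem of [5] is (1) with $E=0$ and white noise. Theorem 1 solves it globally in polynomial time for any fixed number of arbitrary structure matrices. An example is deconvolution with a fixed number of uncertain filter taps, under any linear boundary conditions. Theorem 2 shows that the problem is NP-hard when the number of structure matrices is unrestricted.

### C. Comparison to the Multiple Observation Model

Suppose that $y_t=Gx_t+w_t$ for $t=1,\dots,T$, where the common matrix $G$ has independent entries of variance $\sigma_h^2$. Stacking the vectors gives (1) with model matrix $I_T\otimes G$. Its contribution to the covariance is $\sigma_h^2(X^TX)\otimes I_N$, where $X=[x_1,\dots,x_T]$. Hence $p=0$ and $r=T(T+1)/2$.

Theorem 1 computes the joint ML estimate in time $(Tn)^{O(T^2)}L^{O(1)}$. This answers the second question of [1] for fixed $T$. We claim no lower bound for this particular structure.

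### D. Comparison to Problems With Few Quadratic Forms

The algorithms of [6]–[8] apply to polynomial problems that involve $x$ through a fixed number of quadratic functions. The objective (3) does not have this form. It contains a logarithm, and even for $r=1$ its first term can involve a number of independent quadratic functions that grows with $N$.

From [7] we take the plan of perturbing, solving the stationarity equations through a large minor, and passing to the limit. Our contribution is to carry out this plan for (3), with a kernel bound that holds uniformly as the inverse covariance varies. The square root in Lemma 1 matters here. A nullity bound linear in $q$ would add a term $rp$ to our exponent.

## IV. Numerical Example

A small example shows that unimodality already fails for one Kronecker product. Let $N=2$, $K=1$, $H=0$, $R_0=I$, and $y=(0,3)^T$. Let the two entries of $G$ be independent with variances $9$ and $1$. With $t=x^2$,

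$$F=\log(1+9t)+\log(1+t)+\frac9{1+t},\qquad \frac{dF}{dt}=\frac{18t^2-53t+1}{(1+9t)(1+t)^2}.$$

There is a strict local minimum at $t=0$, with value $9$. The global minimum is approximately $6.97$ and is attained at

$$x=\pm\frac16\sqrt{53+\sqrt{2737}}\approx\pm1.71.$$

As in Theorem 1, the estimate is algebraic and is selected by comparing finitely many candidates.

## V. Conclusion

We showed that, for rational data, ML estimation with a Gaussian model matrix can be solved exactly in polynomial time when the covariance is given by a fixed number of Kronecker products and random factors. Under ETH the exponent has optimal order, and the general problem is NP-hard. These are worst-case complexity results. We have not optimized the constant in the exponent or implemented the algorithm. A fast numerical method with the same global guarantee would be useful even for $r=1$.

## Appendix A: Proof of Theorem 1

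Throughout this Appendix, $A_0=H$.

**1) Compactness.** The matrix

$$W=\mathbb E[G^TG]=\sum_{a=0}^pA_a^TA_a+\sum_{j=1}^r\operatorname{tr}(R_j)C_j$$

is rational and positive semidefinite. If $Wv=0$, then $Gv=0$ almost surely, and so $F(x+v)=F(x)$ for all $x$. If $W=0$, we return $x=0$. Otherwise, we choose a maximal independent set of columns of $W$ and fix the other coordinates of $x$ at zero. This does not change the range of $F$, so we may assume $W\succ0$. We keep the original value of $n$.

We have $\Gamma(x)\succeq R_0\succ0$. On the set $\{F\le F(0)\}$, the determinant of $\Gamma(x)$ is bounded, and hence $\Gamma(x)$ is bounded. The first term of (3) is at most $F(0)-\log\det R_0$ on this set, so $Hx$ is bounded as well. Since

$$x^TWx=\|Hx\|^2+\operatorname{tr}(\Gamma(x)-R_0),$$

the set is compact. The global minimizers therefore form a nonempty compact set.

**2) The perturbed objective.** We apply Lemma 1 twice. The first application gives $N\times N$ matrices $B'_0,\dots,B'_r$. The second gives a single family of at most $m$ matrices of size $K\times K$, which we label $B_1,\dots,B_r$ and $B_{ab}$ for $0\le a\le b\le p$. Set $B_{ba}=B_{ab}$, and define

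$$R_j^\epsilon=R_j+\epsilon B'_j,\qquad C_j^\epsilon=C_j+\epsilon B_j,\qquad \Sigma_\epsilon(t)=R_0^\epsilon+\sum_{j=1}^rt_jR_j^\epsilon .$$

For a given $x$, put

$$t_j=x^TC_j^\epsilon x,\qquad \Sigma=\Sigma_\epsilon(t),\qquad V=[Hx-y,\ A_1x,\ \dots,\ A_px],$$

$$S=V^T\Sigma^{-1}V+\epsilon\,(x^TB_{ab}x)_{a,b=0}^p=\begin{bmatrix}s_0&s^T\\ s&S_1\end{bmatrix},$$

where $s_0$ is a scalar. Let

$$\psi(S)=s_0-s^T(I+S_1)^{-1}s+\log|\det(I+S_1)|,$$

$$F_\epsilon(x)=\psi(S)+\log|\det\Sigma|. \tag{4}$$

For $p=0$, this means $\psi(S)=s_0$. The function (4) is smooth in $(\epsilon,x)$ on the open set where $\Sigma$ and $I+S_1$ are invertible. This set contains $\{0\}\times\mathbb R^K$, because $\Sigma=R_0+\operatorname{Cov}(Ex)\succ0$ and $S_1\succeq0$ at $\epsilon=0$. The matrix inversion and determinant lemmas give $F_0=F$.

Let $\Lambda$ be the symmetric matrix for which $d\psi=\operatorname{tr}(\Lambda\,dS)$. Then $\Lambda_{00}=1$, and the entries of $\Lambda$ are polynomials in those of $s$ and $(I+S_1)^{-1}$. Put

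$$\alpha_j=\operatorname{tr}(\Sigma^{-1}R_j^\epsilon)-\operatorname{tr}(\Lambda V^T\Sigma^{-1}R_j^\epsilon\Sigma^{-1}V).$$

The chain rule gives

$$\tfrac12\nabla F_\epsilon(x)=M_\epsilon(t,\alpha,\Lambda)\,x-\sum_{a=0}^p\Lambda_{a0}A_a^T\Sigma_\epsilon(t)^{-1}y, \tag{5}$$

where $M_\epsilon$ is the symmetric matrix

$$M_\epsilon(t,\alpha,\Lambda)=\sum_{a,b=0}^p\Lambda_{ab}\left(A_a^T\Sigma_\epsilon(t)^{-1}A_b+\epsilon B_{ab}\right)+\sum_{j=1}^r\alpha_jC_j^\epsilon. \tag{6}$$

**3) A uniform bound on the kernel.** We now regard $t$, $\alpha$, and the symmetric matrix $\Lambda$ as free parameters. We claim that, for all $\epsilon$ outside a finite set,

$$\operatorname{nullity}M_\epsilon(t,\alpha,\Lambda)\le4m \tag{7}$$

whenever $\Sigma_\epsilon(t)$ is invertible and $(\alpha,\Lambda)\ne0$.

Take nonzero complex parameter vectors $\mu=(\mu_0,\mu_1)$, $\tau=(\tau_0,\dots,\tau_r)$, and $(\alpha,\Lambda)$. Consider the linear system in $(z_0,\dots,z_p,x)$ given by

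$$\begin{aligned}
&\sum_{j=0}^r\tau_j(\mu_0R_j+\mu_1B'_j)z_a=\mu_0\tau_0A_ax,\qquad a=0,\dots,p,\\
&\sum_{a,b=0}^p\Lambda_{ab}(\mu_0A_a^Tz_b+\mu_1B_{ab}x)+\sum_{j=1}^r\alpha_j(\mu_0C_j+\mu_1B_j)x=0.
\end{aligned} \tag{8}$$

Each equation is homogeneous in each of the three parameter vectors, and so is each minor of the coefficient matrix. The parameters for which the solution space has dimension greater than $4m$ thus form a Zariski closed subset of a product of three complex projective spaces. By the main theorem of elimination theory, its projection to the projective line of $\mu$ is Zariski closed.

At $\mu=(0,1)$, the system separates into one block for each $z_a$ and one block for $x$. By Lemma 1 and the arithmetic-geometric mean inequality, the dimension of its solution space is at most

$$2(p+1)\sqrt{r+1}+2\sqrt m\le(m+1)+(m+1)\le4m.$$

The projection therefore omits $(0,1)$, and so it is finite.

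Finally, take $\mu=(1,\epsilon)$ outside the projection and $\tau=(1,t)$. The first line of (8) gives $z_a=\Sigma_\epsilon(t)^{-1}A_ax$, and the second becomes $M_\epsilon x=0$. This proves (7).

**4) Reduction to $O(m)$ variables.** Let $\mathcal J\subseteq\{1,\dots,K\}$ have at most $4m$ elements, and let $\mathcal I$ be its complement. There are $n^{O(m)}$ such sets. The vector

$$\omega=(t,\alpha,\Lambda,x_{\mathcal J})$$

has at most $6m$ coordinates. If $\Sigma_\epsilon(t)$ and $(M_\epsilon)_{\mathcal I\mathcal I}$ are invertible, then setting the rows $\mathcal I$ of the right side of (5) to zero determines $x_{\mathcal I}$. Denote the resulting full vector by $X_{\mathcal J}(\epsilon,\omega)$.

Evaluating $X_{\mathcal J}$ and then $\nabla F_\epsilon(X_{\mathcal J})$ takes sums, products, and four matrix inversions, each of order at most $n^2$. Write each inverse as an adjugate divided by a determinant, and keep a common denominator at each stage. This produces an integer polynomial $g(\epsilon,\omega)$ that is nonzero exactly where all four inverses exist, and for which

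$$gX_{\mathcal J}\qquad\text{and}\qquad\chi=g\,\nabla F_\epsilon(X_{\mathcal J})$$

are vectors of integer polynomials. We skip $\mathcal J$ if $g$ vanishes identically.

There are a bounded number of stages, and each multiplies the degree by at most $n^{O(1)}$. The polynomials therefore have degree $n^{O(1)}$ and coefficients of bit length $L^{O(1)}$. Since they have $O(m)$ variables, they can be computed by interpolation in time $n^{O(m)}L^{O(1)}$.

Introduce one more variable $\sigma$, and let

$$f=\|\chi\|^2+(\sigma g-1)^2.$$

The real zeros of $f$ correspond exactly to the pairs $(\epsilon,\omega)$ for which $X_{\mathcal J}$ is defined and is a stationary point of $F_\epsilon$. Apply Lemma 2 to $f$ and the map $X_{\mathcal J}$, and denote the limit set by $Z_{\mathcal J}$. Doing this for all $\mathcal J$ takes time $n^{O(m)}L^{O(1)}$. It yields a list that meets every connected component of every $Z_{\mathcal J}$.

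**5) The list contains a global minimizer.** Choose a closed ball whose interior contains all minimizers of $F$. For small $\epsilon$, the function $F_\epsilon$ is defined on this ball, and it converges there uniformly to $F$ as $\epsilon\to0$. Take $\epsilon_i\downarrow0$ outside the exceptional set of (7), and let $x_i$ minimize $F_{\epsilon_i}$ on the ball. Along a subsequence, $x_i$ converges to a global minimizer $x^*$ of $F$. For large $i$, the point $x_i$ is then interior, and hence stationary for $F_{\epsilon_i}$.

Evaluate $(t,\alpha,\Lambda)$ at $(\epsilon_i,x_i)$ as in step 2. Since $\Lambda_{00}=1$, the bound (7) applies. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. By (5), it follows that $x_i=X_{\mathcal J}(\epsilon_i,\omega_i)$ for some $\omega_i$ and some $\mathcal J$ with $|\mathcal J|\le4m$. One set $\mathcal J$ occurs infinitely often, and for this set $x^*\in Z_{\mathcal J}$.

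By the joint smoothness of (4), every point of $Z_{\mathcal J}$ is stationary for $F$. The set $Z_{\mathcal J}$ is semialgebraic. Any two points of one component are therefore joined within it by a continuous path that is differentiable except at finitely many points [11]. The derivative of $F$ along this path vanishes, so $F$ is constant on each component. The listed point in the component of $x^*$ is thus a global minimizer.

**6) Exact selection.** Let $Q(x)$ denote the first term of (3). For two listed points $x$ and $x'$,

$$F(x)-F(x')=\beta-\log\theta,\qquad\beta=Q(x)-Q(x'),\qquad\theta=\frac{\det\Gamma(x')}{\det\Gamma(x)}>0.$$

The coordinates of each listed point lie in one number field and have a description of length $n^{O(m)}L^{O(1)}$. Evaluating determinants in these two fields shows that $\beta$ and $\theta$ are algebraic, with joint degree and heights at most $n^{O(m)}L^{O(1)}$. Their representations and exact sign tests are computable within a bound of the same form [11].

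If $\theta=1$, we test the sign of $\beta$. Otherwise, Lemma 3 shows that $\beta-\log\theta$ is nonzero and that $n^{O(m)}L^{O(1)}$ bits of precision determine its sign. Algebraic numbers and their logarithms can be approximated to this precision in polynomial time. One pass through the list now finds a point with the least value of $F$, which is a global minimizer by step 5. □

## Appendix B: Proof of Theorem 2

**1) A selection problem.** Start with a 3-CNF formula. Replace each clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3=1+z+z'$, where $z,z'$ are new binary unknowns. The resulting linear system has a binary solution exactly when the formula is satisfiable. Let $\nu$ be its number of unknowns. By the sparsification lemma [12], ETH implies that, for some $\delta_0>0$, such systems cannot be decided in time $O(2^{\delta_0\nu})$.

We use the standard device of grouping variables; see, for example, [13]. For $k\le\nu$, split the unknowns into $k$ groups of size $\lceil\nu/k\rceil$, adding dummy unknowns if needed. Put

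$$d=2^{\lceil\nu/k\rceil},\qquad P=\nu d,\qquad D=\operatorname{diag}(1,\dots,d),\qquad\eta=\frac1{12P^2}.$$

Encode the assignment of group $j$ by a vector $u_j\in\{e_1,\dots,e_d\}$. Each binary unknown is then a sum of coordinates of one $u_j$. Together with the equations $\sum_iu_{ji}=1$, the system becomes an affine system $\ell(u)=0$. It has at most $P$ unknowns, and its coefficients are integers of absolute value at most $5$. A *valid selection* is a solution with every $u_j\in\{e_1,\dots,e_d\}$. One exists exactly when the formula is satisfiable.

Suppose that a real vector $u$ and real numbers $s_j$ satisfy

$$\|\ell(u)\|_\infty\le\eta,\qquad\|(D-s_jI)u_j\|_\infty\le\eta\quad\text{for all }j. \tag{9}$$

We claim that rounding $u$ gives a valid selection. Let $i^*\in\{1,\dots,d\}$ be nearest to $s_j$. For $i\ne i^*$ we have $|i-s_j|\ge1/2$, so $|u_{ji}|\le2\eta$. The equation for $\sum_iu_{ji}$ then gives $|u_{ji^*}-1|\le2d\eta$. Thus $u_j$ rounds to $e_{i^*}$. At the rounded vector, each entry of $\ell$ is an integer of absolute value at most $\eta+10P^2\eta<1$, and so it vanishes.

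For each class, we construct an instance such that, if the formula is satisfiable, every near-ML point obeys (9). Satisfiability can then be decided by rounding a near-ML point and checking the result.

Both constructions use an integer scale $\lambda\ge1$. We write $a\lesssim b$ if $a\le P^{C}b$ for a constant $C$ that depends only on $\gamma$. In particular, $C$ does not depend on $k$ or $\lambda$.

**2) Class (a).** The vector $x$ consists of a scalar $o$ and, for each $j$, vectors $u_j,v_j,v'_j\in\mathbb R^d$ and scalars $s_j,s'_j$. Let $\tilde\ell(x)=0$ denote the affine equations

$$\ell(u)=0,\quad o=1,\quad v_j=Du_j,\quad v'_j=v_j+u_j,\quad s'_j=s_j+1.$$

We also use the $3k$ quadratic equations

$$\|u_j\|^2=o^2,\qquad\|v_j\|^2=s_j^2,\qquad\|v'_j\|^2=(s'_j)^2. \tag{10}$$

Each has the form $\|x_{\mathcal I}\|^2=\|x_{\mathcal J}\|^2$ for two index sets. A valid selection extends to a solution $x^\circ$ of all these equations by taking $s_j=i$ when $u_j=e_i$. This solution has $\|x^\circ\|\lesssim1$.

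Consider a row of $G$ with variances $\gamma^2$ on $\mathcal I$ and $1$ elsewhere. The corresponding observation has variance

$$\phi_{\mathcal I}(x)=1+\|x\|^2+(\gamma^2-1)\|x_{\mathcal I}\|^2.$$

Its residual, meaning its entry of $Hx-y$, can be any rational affine function of $x$. Write $\phi=1+\|x\|^2$, so that $1\le\phi\le\phi_{\mathcal I}\le\gamma^2\phi$.

For each entry of $\lambda\tilde\ell$, include an observation with that residual and with variance $\phi$. Next, note that $\phi_{\mathcal J}$ is the sum of the squares of $K+1$ rational affine functions. These are $1$, the $x_i$ with $i\notin\mathcal J$, and the $\gamma x_i$ with $i\in\mathcal J$. Hence $K+1$ observations of variance $\phi_{\mathcal I}$ can contribute $\lambda^2\phi_{\mathcal J}/\phi_{\mathcal I}$ to the first term of (3). Include these observations for each pair $(\mathcal I,\mathcal J)$ in (10), and again with the two sets interchanged.

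The instance has $N\lesssim1$ observations and at most $6k+1$ distinct rows of variances. Using $a/b+b/a=2+(a-b)^2/(ab)$, we obtain

$$0\le F(x)-\lambda^2\big(6k+\rho(x)\big)\le N\log(\gamma^2\phi), \tag{11}$$

where

$$\rho(x)=\frac{\|\tilde\ell(x)\|^2}{\phi}+(\gamma^2-1)^2\sum_{(\mathcal I,\mathcal J)}\frac{(\|x_{\mathcal I}\|^2-\|x_{\mathcal J}\|^2)^2}{\phi_{\mathcal I}\phi_{\mathcal J}}.$$

Assume that the formula is satisfiable, and let $x$ be a near-ML point. Since $\rho(x^\circ)=0$, inequality (11) gives $\rho(x)\lesssim\lambda^{-2}$. Therefore

$$\|\tilde\ell(x)\|^2\lesssim\frac\phi{\lambda^2},\qquad\big|\|x_{\mathcal I}\|^2-\|x_{\mathcal J}\|^2\big|\lesssim\frac\phi\lambda. \tag{12}$$

These estimates bound $o^2$, $\|u_j\|^2$, $\|v_j\|^2$, $s_j^2$, $\|v'_j\|^2$, and $(s'_j)^2$, in this order, by quantities $\lesssim1+\phi/\lambda$. Summing gives $\phi\lesssim1+\phi/\lambda$. If $\lambda$ is at least a suitable fixed power of $P$, it follows that $\phi\lesssim1$. By (12), $\|\tilde\ell(x)\|$ and the errors in (10) are then $\lesssim1/\lambda$.

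Fix $j$ and omit it from the notation. The numbers

$$\delta_1=\|u\|^2-1,\qquad\delta_2=\|Du\|^2-s^2,\qquad\delta_3=\|Du+u\|^2-(s+1)^2$$

all have absolute value $\lesssim1/\lambda$. Expanding the square gives

$$\|(D-sI)u\|^2=(s+s^2)\delta_1+(1+s)\delta_2-s\delta_3\lesssim1/\lambda.$$

Taking $\lambda$ to be a sufficiently large fixed power of $P$ yields (9).

**3) Class (b).** Let $k=h^2$, and index the groups by pairs $(a,b)\in\{1,\dots,h\}^2$. We encode the selections in a rank condition, using the kernel description of low rank that is familiar from the MinRank problem [14].

For each pair, let $Y_{ab}$ be a $d\times h$ matrix whose $b$th column is $Du_{ab}$ and whose other entries are free. The vector $x$ consists of these free entries, the vectors $u_{ab}$, a scalar $o$, and an $h\times h$ matrix $X$. Form $U(x)$ by stacking the blocks

$$[\,oI_h\quad X\,]\qquad\text{and}\qquad[\,u_{ab}e_a^T\quad Y_{ab}\,],\quad1\le a,b\le h.$$

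This matrix is linear in $x$ and has $2h$ columns.

We use $2h$ factors and two sets of observations. On the first set, all $A_i$ vanish and the residual is $\lambda(o-1,\ell(u))$. On the second set, $y$ and $H$ vanish and $A_ix$ is $\lambda$ times the $i$th column of $U(x)$. Then

$$F(x)=\lambda^2\left((o-1)^2+\|\ell(u)\|^2\right)+\log\det(I+\lambda^2U^TU). \tag{13}$$

Given a valid selection, take $o=1$, let $X_{ab}=i$ when $u_{ab}=e_i$, and set $Y_{ab}=u_{ab}e_a^TX$. This choice is allowed because $Du_{ab}=X_{ab}u_{ab}$. The matrix $U$ then has rank $h$, and $\|U\|\lesssim1$. For a satisfiable formula, it follows that

$$\min F+1\le2\log(\kappa\lambda^h),\qquad\kappa=P^{c_1h}, \tag{14}$$

where $c_1$ is an absolute constant.

Choose $\lambda=P^{c_2h}$, where the absolute integer constant $c_2$ is large enough that

$$2\log(\kappa\lambda^h)\le\lambda^2\eta^2,\qquad2^h\kappa/\lambda\le\eta.$$

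Both terms of (13) are nonnegative. At a near-ML point, each is therefore bounded by the right side of (14). The first term gives $\|\ell(u)\|\le\eta$ and $o\ge1/2$.

By the Cauchy–Binet formula, $\det(I+\lambda^2U^TU)$ is the sum of the squares of all minors of $\lambda U$, including the empty minor. The second term thus shows that every minor of $U$ of order $h+1$ has absolute value at most $\kappa/\lambda$.

Take the first $h$ rows of $U$ together with row $i$ of block $(a,b)$, and take columns $1,\dots,h$ and $h+b$. This minor equals

$$o^h\left(i-X_{ab}/o\right)(u_{ab})_i.$$

With $s_{ab}=X_{ab}/o$, we conclude that

$$\|(D-s_{ab}I)u_{ab}\|_\infty\le2^h\kappa/\lambda\le\eta.$$

Thus (9) holds.

**4) Running times.** Both instances have bit length $L\le P^{O(1)}$ and can be built in time $P^{O(1)}$, with exponents independent of $k$.

Taking $k=\nu$ gives $P=2\nu$, so the reductions run in polynomial time. For class (b), we first pad $\nu$ to a perfect square. This proves both NP-hardness statements.

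Now fix a large $r$ and take $k=\lfloor(r-1)/6\rfloor$, or fix a large $p$ and take $k=\lfloor p/2\rfloor^2$. Then $r\le7k$ or $p^2\le7k$, respectively, and $P\le2\nu\,2^{\nu/k}$. An algorithm with running time $O(L^{cr})$ or $O(L^{cp^2})$ would decide the binary system in time

$$2^{C(c+1/k)\nu}\operatorname{poly}(\nu),$$

where $C$ depends only on $\gamma$ and the polynomial may depend on the fixed $k$. Choose $c<\delta_0/(2C)$. For all sufficiently large $k$, we have $C(c+1/k)<\delta_0$, which contradicts ETH. □
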